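# Trade-off between Redundancy and Cooperation over Prime Fields: Linear Codes Are Optimal up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a prime $q$. A transmitter that sends $X\in\mathbb F_q^n$ gives up $n-H(X)$ symbols of rate. When its word is added to an independent signal $Y$, it leaves $n-H(X+Y)$ symbols for another user. We prove that every $X$ can be replaced by a time-shared linear code that gives up at most $C_q$ times as much rate and leaves at least as much room, for all $Y$ simultaneously. The constant depends only on $q$, and quasi-linear codes show that it exceeds one. In particular, subspaces determine the strong data processing constant, at uniform input, of every additive noise on $\mathbb F_q^n$ up to a constant factor. The main step is a dimension-free criterion for hypercontractivity: convolution with a probability measure on $\mathbb F_q^n$ is hypercontractive exactly when the measure of each affine subspace is at most a fixed power of its density. We apply the result to additive interference channels in which the interfering users have noiseless direct links.

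## I. Introduction

On a shared additive channel, a receiver can use only the part of the signal space that the interference leaves empty. Measure entropy in $q$-ary symbols, and call $D(X)=n-H(X)$ the *redundancy* of a word $X\in\mathbb F_q^n$. If two transmitters send independent words $X$ and $Y$, a third user who hears $X+Y$ as interference has room for $D(X+Y)$ symbols. The first transmitter pays $D(X)$ for this cooperation.

Coset codes are the standard means of cooperating in this way [2]. Shirani and Pradhan [1] drew attention to the cost of cooperation. They introduced quasi-linear codes, which outperform nested linear codes in a three-user example. This raises a converse question: how much more cheaply can an arbitrary code cooperate than a linear one? We show that the saving in redundancy is at most a constant factor. For a fixed prime $q$, with constants independent of $n$, we prove the following.

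1. For every $X$ there is a random subspace $W$ such that $\mathbb E\operatorname{codim}W\le C_qD(X)$ and
$$\mathbb E\,H(U_W+Y)\le H(X+Y)\quad\text{for every independent }Y,$$
where $U_W$ is uniform on $W$ (Theorem 3).
2. For every $Y$, the largest value of $D(X+Y)/D(X)$ is within a constant factor of its largest value over linear codes (Theorem 2).
3. Suppose $\mu(K)\le(|K|/q^n)^\theta$ for every affine subspace $K$, where $\theta>0$. Then convolution with $\mu$ is a contraction from $L^p$ to $L^{p/(p-1)}$ for some $p=p(q,\theta)<2$. A condition of this form is also necessary (Theorem 1).

For noise with independent coordinates, such statements go back to Mrs. Gerber's lemma [3], the tensorization of strong data processing inequalities [4], and Bonami's inequality [5]. For Bernoulli $X$, the first statement is Samorodnitsky's inequality [6], in which $W$ is a random coordinate subspace. These results rely on the product structure. Here the distributions are arbitrary, so the subspaces have to be found.

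We find them with the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [7], [8]. That theorem describes pairs for which $H(X+Y)$ is close to both $H(X)$ and $H(Y)$. Cohen and Zakharov [9] and Park [10] treat moderate doubling in $\mathbb F_2^n$, with errors proportional to the entropies. Our setting is different: $D(X+Y)$ may be an arbitrarily small fraction of $D(X)$, which may be an arbitrarily small fraction of $n$.

Several devices in the proof have earlier sources. The $q\times q$ array comes from [8], and the resampling in Claim 1 is Tao's entropic Balog–Szemerédi–Gowers argument [11]. Our "repeated looks" are a form of Arıkan's plus transform [12] and of the sifting of Kelley and Meka [13]. Polarization was combined with the Freiman–Ruzsa theorem in [14]. Splitting along extremal subspaces is familiar from Brascamp–Lieb theory [15]. The choice of $Z$ in Theorem 2 is a variational version of density restoration [16].

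Section II fixes the notation, and Section III compares linear and quasi-linear codes in two examples. Section IV establishes hypercontractivity. Section V derives the bounds for arbitrary codes, and Section VI concludes. Two lemmas are proved in the appendices.

## II. Problem Statement and Notation

Logarithms have base $q$, and all random variables take finitely many values. The letter $G$ denotes an $\mathbb F_q$-space of dimension $n$, and $U$ is uniform on $G$. The symbols $C$ and $O(\cdot)$ stand for constants that depend only on $q$.

**Definition 1.** A *source* $A=(X|T)$ on $G$ is a $G$-valued variable $X$ with side information $T$. Put $H(A)=H(X|T)$ and $D(A)=D(X|T)=n-H(A)$. A *refinement* of $A$ is the same variable with more side information. Sums and differences of sources use independent copies and retain all side information. For a subspace $W$, define
$$A/W=(X\bmod W\mid T),\qquad A_W=(X\mid T,\ X\bmod W).$$
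We regard $A_W$ as a source on $W$ by translating each conditional law.

**Definition 2.** The *slope* of $A$ is
$$s(A)=\max_{W\ne G}\frac{D(A/W)}{\operatorname{codim}W},$$
and $s(A)=0$ if $n=0$. Refining a source cannot decrease $D$ or $s$.

**Definition 3.** Let $(X_i,T_i)$, $1\le i\le m$, be independent copies of $A$, which we call *looks*. Put
$$A^{[m]}=(X_1\mid T_1,\dots,T_m,\ X_2-X_1,\dots,X_m-X_1),$$
$$f_A(m)=D(A^{[m]}),\qquad r_A(m)=mD(A)-f_A(m).$$
We call $r_A(m)$ the *overlap*. It equals the redundancy of $(X_i-X_1)_{i\ge2}$ in $G^{m-1}$ given the $T_i$, so it is nondecreasing. Since $f_A(m)=I(U;U+X_1,\dots,U+X_m\mid T_1,\dots,T_m)$, the function $f_A$ is concave and nondecreasing, with $f_A(0)=0$.

**Definition 4.** A *two-tier additive interference channel* has alphabets $\mathbb F_q^d$. Each *primary* user $i$ receives $Y_i=X_i$. Each *secondary* user $l$ receives
$$Y_l=X_l+\sum_{i\text{ primary}}H_{li}X_i+N_l.$$
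The matrices $H_{li}$ and the laws of the noises $N_l$ are arbitrary. The noise is i.i.d. over time and independent of the inputs. Rates are achievable in the usual sense of vanishing average error.

We use four elementary facts.

**(F1) Chain rule.** We have $D(A)=D(A/W)+D(A_W)$ and $(A_W)^{[m]}=(A^{[m]})_W$. Also,
$$D(A+B)\le\min\{D(A),D(B)\},\qquad D(A+B)\le D(A/W+B/W)+D(A_W+B_W).$$

**(F2) Splitting at level $\lambda$.** Let $W$ maximize $D(A/W)-\lambda\operatorname{codim}W$. Comparison with smaller and larger subspaces gives
$$s(A_W)\le\lambda,\qquad D((A/W)_{W'})\ge\lambda\dim W'\quad\text{for all subspaces }W'\subseteq G/W.$$

**(F3) Layers.** Start with $W_0=G$, and let $W_\ell\subsetneq W_{\ell-1}$ attain $s_\ell=s(A_{W_{\ell-1}})$. Stop at the zero subspace. Maximality gives $s_1\ge s_2\ge\cdots$. The layer $A_{W_{\ell-1}}/W_\ell$ has slope $s_\ell$ and redundancy $s_\ell\dim(W_{\ell-1}/W_\ell)$.

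**(F4) Products.** The source on $G^m$ formed by $m$ independent copies of $A$ has slope $s(A)$. Indeed, let $\pi:G^m\to F$ be linear and onto, and put $F_i=\pi(G^i\times0)$. Conditionally on the side information,
$$H(\pi\mathbf X)\ge\sum_iH(\pi\mathbf X\bmod F_{i-1}\mid X_{i+1},\dots,X_m)\ge(1-s(A))\sum_i\dim(F_i/F_{i-1}).$$

For independent $X,Y$, the Ruzsa distance is $d[X;Y]=H(X-Y)-\frac12H(X)-\frac12H(Y)$. It satisfies the triangle inequality. Define
$$\operatorname{dist}(A,W)=H(A/W)+D(A_W).$$
This is the average of $2d[\,\cdot\,;U_W]$ over the conditional laws of $A$. It is at least $|H(A)-\dim W|$.

**Lemma 1.**

(a) [8, Theorem 1.3] For any $X,Y$ on $G$, some subspace $W$ satisfies $\operatorname{dist}(X,W)+\operatorname{dist}(Y,W)\le C\,d[X;Y]$.

(b) For any source $A$, some subspace $W$ satisfies $\operatorname{dist}(A,W)\le C\,(H(A)-H(A^{[2]}))$.

*Proof of (b).* The number $\delta=H(A)-H(A^{[2]})=H(A-A)-H(A)$ is the mean Ruzsa distance between two independently chosen conditional laws. Fix a law whose mean distance to the others is at most $\delta$, and a second law within $\delta$ of it. Apply (a) to this pair, and then use the triangle inequality. ∎

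## III. The Cooperation Tradeoff

### A. Example 1

A linear code $X=U_W$ has $D(X)=\operatorname{codim}W$ and $D(X+Y)=D(Y/W)$. Thus $s(Y)$ is the most room that a linear code can create per symbol of redundancy.

### B. Example 2

Let $X$ and $Y$ have i.i.d. coordinates with law $P(x)=(1+t\cos(2\pi x/q))/q$. This is the product-law form of a quasi-linear pair [1] with identity generator matrix. By (F4), $s(Y)=D(P)$. As $t\to0$, we have $D(P)\sim(2\ln q)^{-1}\sum_{\xi\ne0}|\widehat P(\xi)|^2$, and likewise for $P*P$. Hence
$$\frac{D(X+Y)}{s(Y)D(X)}\longrightarrow\begin{cases}2\ln2,&q=2,\\ \ln q,&q\ge3.\end{cases}\tag{1}$$
So quasi-linear codes cooperate more cheaply than every linear code. The rest of the paper shows that no code can make this ratio unbounded for fixed $q$.

## IV. Spread Signals and Hypercontractivity

**Definition 5.** A law $\mu$ on $G$ is *$\theta$-spread* if $\mu(v+W)\le q^{-\theta\operatorname{codim}W}$ for every coset $v+W$.

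This property passes to quotients. It implies that every variable $Z$ and subspace $W$ satisfy
$$H(Z\bmod W)+\mathrm{KL}(P_Z\|\mu)\ge\theta\operatorname{codim}W.\tag{2}$$

The next lemma says that, where the overlap grows almost linearly, almost all of it is visible in one quotient. Further looks nearly determine the value in that quotient.

**Lemma 2.** There is an $L=L(q)$ with the following property. Given a source $A$ and an integer $k\ge0$, put $E=r_A(q^{k+L+1})-q\,r_A(q^{k+L})$. Then some subspace $W$ satisfies
$$r_A(q^k)\le r_{A/W}(q^k)+CE,\qquad H(A^{[q^{k+l}]}/W)\le CE/l\quad(l\ge1).$$

*Proof.* See Appendix A. ∎

We use it to prove an inequality in which $X$ may depend on $Z$.

**Lemma 3.** For jointly distributed $X,Z$ on $G$, put $Y=X+Z$ and $\kappa=\mathrm{KL}(P_Z\|\mu)$. Consider the inequality
$$D(X|Z)\le M\,I(Y;Z)+\beta\,[2I(X;Z)+\kappa].\tag{3}$$

(a) For every $M>1$ there are $\theta\in(0,1)$ and $\beta\ge1$, depending only on $q$ and $M$, such that (3) holds whenever $\mu$ is $\theta$-spread.

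(b) For every $\theta\in(0,1]$ there is a $\beta=\beta(q,\theta)\ge1$ such that (3) holds with $M=\beta$ whenever $\mu$ is $\theta$-spread.

*Proof.* See Appendix B. ∎

Norms below are taken with respect to the uniform probability measure.

**Theorem 1.** For every prime $q$ and $\theta\in(0,1]$ there is a $p\in(1,2)$ with the following property. For every $n$, every $\theta$-spread law $\mu$ on $\mathbb F_q^n$, and all $f,g\ge0$,
$$\mathbb E\,f(U)g(U+Z)\le\|f\|_p\|g\|_p,\tag{4}$$
where $Z\sim\mu$ is independent of $U$. Conversely, if (4) holds for all $f,g\ge0$, then $\mu$ is $(2/p-1)$-spread.

*Proof.* We use the standard duality between entropy and norm inequalities; see [17]. In Lemma 3(b), substitute $I(X;Z)=D(X|Z)-D(X)$ and $I(Y;Z)=D(X|Z)-D(Y)$. With $p=2-1/(2\beta)$, this gives
$$D(X)+D(Y)\le p\,[D(X|Z)+\kappa]=p\,\mathrm{KL}(P_{XZ}\|P_U\times\mu).$$
We may assume that the left side of (4) is positive. Take $P_{XZ}(x,z)$ proportional to $f(x)g(x+z)\mu(z)$. The logarithm of the left side of (4) then equals
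$$\mathbb E\log f(X)+\mathbb E\log g(Y)-\mathrm{KL}(P_{XZ}\|P_U\times\mu).$$
Now use $\mathbb E\log f(X)\le\log\|f\|_p+D(X)/p$ and the same bound for $g$. For the converse, let $f$ and $g$ be the indicators of $W$ and $v+W$. ∎

## V. Near-Optimality of Linear Codes

**Theorem 2.** For every prime $q$ there is a constant $\Gamma$ such that all sources $A,B$ on any $\mathbb F_q^n$ satisfy
$$D(A+B)\le\Gamma\,s(B)\,D(A).\tag{5}$$
In particular, for every $Y$,
$$s(Y)\le\sup_{X}\frac{D(X+Y)}{D(X)}\le\Gamma s(Y),$$
where $X$ ranges over nonuniform variables independent of $Y$.

*Proof.* Take $\theta$ and $\beta$ from Lemma 3(a) with $M=8/7$. Rearranging (3) gives
$$D(X+Z)\le\tfrac18D(X)+(1+2\beta)\,[I(X;Z)+\kappa].\tag{6}$$
Set $\Gamma=8(1+2\beta)/(1-\theta)$.

Let $\Gamma_n$ be the least constant for which (5) holds in all dimensions up to $n$. It is finite: bounding relative entropy by $\chi^2$ and using Pinsker's inequality gives $D(A+B)\le C_nD(A)D(B)$, and $D(B)\le ns(B)$. We have $\Gamma_0=0$. Assume inductively that $\Gamma_{n-1}\le\Gamma$.

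Since $s(-B)=s(B)$, we may estimate $D(A-B)$. We may also assume $D(A)>0$.

*Case 1: $s(A)>D(A)/n$.* All layers of $A$ in (F3) have dimension less than $n$. Put $B_\ell=B_{W_{\ell-1}}/W_\ell$. By (F1) and the induction hypothesis, with the roles of the two sources exchanged,
$$D(A-B)\le\Gamma\sum_\ell s_\ell D(B_\ell).$$
The partial sums of the $D(B_\ell)$ are $D(B/W_\ell)\le s(B)\operatorname{codim}W_\ell$. Since $s_\ell$ is nonincreasing, summation by parts bounds the right side by $\Gamma s(B)D(A)$.

*Case 2: $s(A)=D(A)/n$.* Write $A=(X|T_A)$, $B=(Y|T_B)$ and $T=(T_A,T_B)$. Put $\lambda=(1-\theta)n/(4D(A))$. Choose a subspace $W$ and an independent $W$-valued variable $Z$ to maximize
$$H(Z)+\theta\operatorname{codim}W+\lambda D(A-Z).\tag{7}$$
Maximality has three consequences.

First, the choice $W=G$, $Z=U$ gives the value $n$. Thus $(1-\theta)\operatorname{codim}W\le\lambda D(A)$, that is, $\operatorname{codim}W\le n/4$. It follows that
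$$D((A-B)/W)\le\Gamma_ns(B)D(A/W)\le\tfrac14\Gamma_ns(B)D(A).\tag{8}$$

Second, $Z$ is $\theta$-spread on $W$. To see this, let $K\subseteq W$ be a coset of $W'$ with $a=P(Z\in K)>0$. Reveal a bit $J$ that equals one with probability $t$ when $Z\in K$, and is zero otherwise. When $J=1$, translate $Z$ and replace $W$ by $W'$. Revealing $J$ cannot decrease the average of the last term in (7). Therefore
$$\theta\,ta\dim(W/W')\le I(Z;J)=ta\log(1/a)+O(t^2).$$
Letting $t\to0$ proves the assertion.

Third, put $P=X-Z$, $Q=Y-Z$ and $\iota=I(P;Q|T)$. Revealing $(Q,T_B)$ lowers $H(Z)$ by at most $D(B)$ and raises $D(A-Z)$ by $\iota$. Hence
$$\iota\le\frac{D(B)}\lambda\le\frac{4s(B)D(A)}{1-\theta}.\tag{9}$$

Now resample $(X,Z)$ given $(P,T_A)$ to obtain $(X',Z')$, independently of $(Y,T_B)$. Put
$$V=X'+Z-Y=X'-Q.$$
Then $V-Z'=X-Y$. Given $T$, the variables $X'$ and $Z'$ are independent. The pair $(X',Z')$ determines $P$ and is independent of $Q$ given $(P,T)$. Consequently,
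$$I(V;Z'|T)\le I(Q;Z'|X',T)\le I(Q;X',Z'|T)=\iota.$$
Moreover,
$$D(X'+Z|T_A)\le D(A)+I(X';Z|T_A)\le D(A)+I(P;Z|T_A)\le2D(A).$$
The source $(X'+Z|T_A)$ is independent of $B$, so $D(V|T)\le2\Gamma_ns(B)D(A)$.

Apply (6) on $W$ to the pair $(V,-Z')$, conditionally on $\Omega=(T,V\bmod W)$, with $\mu$ the law of $-Z$. The average of the bracket in (6) is
$$I(V;Z'|\Omega)+I(\Omega;Z')=I(V;Z'|T)\le\iota.$$
Since $V\equiv X-Y\pmod W$, we obtain
$$D((A-B)_W)\le\tfrac14\Gamma_ns(B)D(A)+(1+2\beta)\iota.$$
With (8) and (9), this gives $D(A-B)\le\frac12(\Gamma_n+\Gamma)s(B)D(A)$.

The two cases show that $\Gamma_n\le\max\{\Gamma,(\Gamma_n+\Gamma)/2\}$, so $\Gamma_n\le\Gamma$. The lower bound on the supremum is Example 1. ∎

**Theorem 3.** Let $q$ be prime and put $C_q=2\Gamma$. For every $X$ on $\mathbb F_q^n$ there is a random subspace $W$, whose law depends only on the law of $X$, such that
$$\mathbb E\operatorname{codim}W\le C_q\,(n-H(X))$$
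and
$$\mathbb E_W\,H(U_W+Y)\le H(X+Y)\quad\text{for every independent }Y.$$

*Proof.* The laws of $W$ that satisfy the first condition form a compact convex set. A probability distribution on finitely many choices of $Y$ is a source. By the minimax theorem and compactness, it suffices to find, for each source $B$, a law in this set with $\mathbb ED(B/W)\ge D(X+B)$.

Split $X$ at level $1/(2\Gamma)$, and call the resulting subspace $W_0$. Put $A'=X_{W_0}$ and $B'=B_{W_0}$. Then
$$\operatorname{codim}W_0\le2\Gamma D(X/W_0),\qquad s(A')\le\frac1{2\Gamma},$$
$$D(X+B)\le D(B/W_0)+D(A'+B').$$
Let $\rho=2\Gamma D(A')$, so that $\rho\le\dim W_0$. If equality holds, take $W=0$.

Otherwise, form the layers $W_0\supsetneq W_1\supsetneq\cdots$ of $B'$, with slopes $s_\ell$. Choose $\ell$ with
$$\dim(W_0/W_{\ell-1})\le\rho<\dim(W_0/W_\ell).$$
Let $W$ be the mixture of $W_{\ell-1}$ and $W_\ell$ for which $\mathbb E\dim(W_0/W)=\rho$. Then $\mathbb E\operatorname{codim}W\le2\Gamma D(X)$.

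The number $\Phi=\mathbb ED(B'/W)$ is at least $D(B'/W_{\ell-1})$ and at least $s_\ell\rho$. Split along $W_{\ell-1}$, and apply Theorem 2 once in each order:
$$D(A'+B')\le\Gamma s(A')D(B'/W_{\ell-1})+\Gamma s_\ell D(A')\le\Phi/2+\Phi/2.$$
Thus $D(X+B)\le D(B/W_0)+\Phi=\mathbb ED(B/W)$. ∎

**Corollary 1.** Suppose that arbitrary codes achieve primary rates $d-\delta_i$ and secondary rates $R_l$ on a channel of Definition 4. Then time-shared linear codes achieve primary rates $\max\{0,d-C_q\delta_i\}$ and the same secondary rates.

*Proof.* Theorem 3 also gives $\mathbb EH(\Lambda U_W+Y)\le H(\Lambda X+Y)$ for any linear map $\Lambda$. To see this, condition on $Y$ modulo the image of $\Lambda$, translate $Y$ into that image, and replace it by a uniformly chosen preimage.

Consider reliable codes of blocklength $b$. By Fano's inequality, their words satisfy
$$D(X_i)\le b\delta_i+o(b),\qquad bR_l\le D\Big(\sum_iH_{li}X_i+N_l\Big)+o(b).$$
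Replace the primary words one at a time by uniform words of the subspaces from Theorem 3, chosen independently. None of the redundancies in the second inequality decreases on average.

For fixed subspaces, each secondary user sees a memoryless additive-noise channel on blocks of length $b$. Its capacity is the redundancy of the noise, and linear codes achieve it. Time-share among the finitely many tuples of subspaces, and let $b\to\infty$. ∎

*Remark 1.* By (1), neither $\Gamma$ nor $C_q$ can be smaller than $\ln q$, or than $2\ln2$ when $q=2$. We have not optimized the constants.

*Remark 2.* Theorem 3 preserves upper bounds on the entropy of interference. It need not preserve the lower bounds required by a receiver that must separate two aligned signals. It therefore does not determine the capacity of Example 2 of [1].

*Remark 3.* If $S\subseteq\mathbb F_q^n$ has density $q^{-\delta}$ with $\delta\ge1$, then $2S-2S$ contains a subspace of codimension $O(\delta^2)$. For comparison, Sanders' bound [18] is $O(\delta^4)$. To prove this, let $X$ be uniform on $S$ and split it at level $\log(3/2)/(\Gamma\delta)$. Then $\operatorname{codim}W=O(\delta^2)$, and Theorem 2 gives $D(X_W-X_W)\le\log(3/2)$. So $S-S$ fills at least two thirds of some coset of $W$, and $2S-2S\supseteq W$.

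## VI. Conclusion

Over a fixed prime field, a nonlinear code can save at most a constant factor in the redundancy needed to make room for other users. One time-shared linear code matches it against all independent interfering signals. The proof rests on the fact that affine subspaces are the only obstruction to hypercontractivity of additive noise. The best constant remains open; in particular, we do not know whether Example 2 is extremal.

## Appendix A: Proof of Lemma 2

Take looks $X_j$, $j\in\mathbb F_q$, of a source $A$. Their side information is always included in the conditioning. Define three sources:

- $\sigma A=A^{[q]}$;
- $\phi A=(X_j-X_0)_{j\ne0}$, a source on $G^{q-1}$;
- $\psi A=\big(X_1-X_0\ \big|\ (X_j-X_0-j(X_1-X_0))_j\big)$.

Then $D(\sigma A)+D(\phi A)=qD(A)$ and $D(\psi A)\le D(\phi A)$. Both $\sigma$ and $\phi$ preserve refinement. In particular, $D(\phi\sigma^kA)$ is nondecreasing in $k$. Also, if $B$ refines $A$, then
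$$D(\sigma B)-D(\sigma A)\le q\,(D(B)-D(A)).\tag{10}$$

Next take an array of looks $X_{ij}$, with $0\le i<m$ and $j\in\mathbb F_q$. Put $\mathbf P=(X_{i0}-X_{00})_i$ and $\mathbf Q=(X_{0j}-X_{00})_j$. Let $\Omega_0$ consist of the side information and all mixed differences $X_{ij}-X_{i0}-X_{0j}+X_{00}$. Then
$$\phi(A^{[m]})=(\mathbf Q\mid\Omega_0,\mathbf P),\qquad(\phi A)^{[m]}=(\mathbf Q\mid\Omega_0).$$
The first source refines the second, and their redundancies differ by
$$\iota_m(A)=I(\mathbf P;\mathbf Q|\Omega_0).$$
The corresponding formulas for $\psi$ have the variable $Q_1$ and the additional conditioning $(Q_j-jQ_1)_j$. The chain rule therefore gives
$$0\le D(\psi(A^{[m]}))-D((\psi A)^{[m]})\le\iota_m(A).\tag{11}$$

Define
$$a_k=\frac{D(\sigma^kA)}{q^k},\quad b_k=\frac{D(\phi\sigma^kA)}{q^k},\quad c_k=\frac{D(\phi\phi\sigma^kA)}{q^k},\quad i_k=\frac{\iota_q(\sigma^kA)}{q^k}.$$
These numbers are nonnegative and satisfy
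$$b_k=q(a_k-a_{k+1}),\qquad i_k=q(b_{k+1}-b_k)+c_k,\qquad b_k\le qb_{k+1}.\tag{12}$$
Moving $\phi$ past one $\sigma$ at a time and using (10), we also get
$$\iota_{q^3}(A)\le q^2(i_0+i_1+i_2).\tag{13}$$

**Claim 1.** One can assign a subspace to each conditional law of $\psi\sigma A$ so that the mean of $\operatorname{dist}$ between the law and its subspace is at most $C\iota_q(A)$.

*Proof.* Index the $q\times q$ array by $\mathbb F_q^2$. Put $V_1=X_{10}-X_{00}$ and $V_2=X_{01}-X_{00}$. Condition throughout on the class of the array modulo affine functions of $(i,j)$.

By the chain rule, $I:=I(V_1;V_2)\le\iota_q(A)$. By $GL_2(\mathbb F_q)$ symmetry, the variables $V_1$, $V_2$ and $V_1+V_2$ have the same conditional entropy $H$. The source $\psi\sigma A$ is $V_2$ with $V_1$ also revealed.

Given $(V_1,V_2)$, independently draw $V_1'$ from the law of $V_1$ given $V_2$, and $V_2'$ from the law of $V_2$ given $V_1$. The four variables have joint entropy $4H-3I$. Each of the tuples
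$$(V_1',V_2')\qquad\text{and}\qquad(V_1'+V_2,\ V_1+V_2,\ V_1+V_2')$$
determines $V_1'+V_2'$, and together they determine all four variables. Submodularity gives
$$H(V_1'+V_2')\le2H+3H-(4H-3I)=H+3I.$$
Given $(V_1,V_2)$, each resampled variable has mean entropy $H-I$. So the mean of $d[-V_1';V_2']$ is at most $4I$. Apply Lemma 1(a), and assign to each conditional law its nearest subspace. ∎

Put $\vartheta=1/(2q^3)$, and call $A$ *$l$-flat* if $s(\sigma^lA)\le\vartheta$. An $l$-flat source is $l'$-flat for $l'\le l$. If $A$ is $l$-flat, then so is $\phi A$. This follows from (F4), because $\phi\sigma^lA$ refines $\sigma^l\phi A$.

**Claim 2.** If $A$ is $1$-flat, then $b_0\le C_1(i_0+i_1+i_2)$, where $C_1$ depends only on $q$.

*Proof.* Take the array with $m=q^3$ rows, and call the last row $*$. Put $V=X_{01}-X_{00}$ and $P=X_{*0}-X_{00}$. Define the following three variables, each including the side information of the rows involved:

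- $\omega$ is the array modulo functions $u+jv$, with $u,v\in G$;
- $\omega^-$ is the same object for the first $m-1$ rows;
- $\Omega$ is the array modulo functions $u+jv+1_{\{i=*\}}w$, with $u,v,w\in G$.

Thus $\Omega$ determines $\omega^-$, and $\omega$ is equivalent to $(\Omega,P)$. We have $(V|\omega)=\psi(A^{[m]})$ and $(V|\omega^-)=\psi(A^{[m-1]})$. In particular, $D(V|\omega)\le mb_3$. By (11) and concavity of $f_{\psi A}$,
$$\partial:=I(V;\omega|\omega^-)\le\frac{D(V|\omega)}m+\iota_m(A)\le b_3+\iota_m(A).\tag{14}$$
The source $(P|\Omega,V)$ is $A^{[q]}-A^{[q(m-1)]}$. By concavity of $f_A$, its redundancy satisfies
$$F=f_A(q)+f_A(q(m-1))-f_A(qm)\ge f_A(q)-\frac{f_A(qm)}m=b_1+b_2+b_3.\tag{15}$$
A cyclic shift of the last row preserves the law of the array and replaces $\Omega$ by an equivalent variable. It changes $P$ into $P+V$ plus a function of $\Omega$. Hence
$$H(P+V|\Omega)=H(P|\Omega)=n-F+I(P;V|\Omega)\le n-F+\partial.\tag{16}$$

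Resample $\omega$ given $(V,\omega^-)$ to obtain $\omega'$. Then $\omega'$ and the first $m-1$ rows are jointly independent of the last row. Also,
$$I(V;\omega'|\omega)\le I(V,\omega;\omega'|\omega^-)=\partial.$$
Let $W$ be the subspace assigned to $\omega'$ by Claim 1, applied to $\sigma^2A$. A bar denotes reduction modulo $W$. For some $\epsilon=O(i_2)$,
$$H(\bar V|\omega')\le\epsilon,\qquad|H(V|\omega)-\mathbb E\dim W|\le\epsilon.$$
Expanding $H(P+V,\bar P\mid\Omega,\omega')$ in the two possible orders gives
$$H(\bar P|\Omega,\omega')+H(V|\omega,\omega')\le H(P+V|\Omega)+\epsilon.$$
Put $N=\mathbb E\operatorname{codim}W$, so that $N\le mb_3+\epsilon$. By (16),
$$H(\bar P|\Omega,\omega')\le N-F+2\partial+2\epsilon.$$
On the other hand, revealing the first $m-1$ rows shows that
$$H(\bar P|\Omega,\omega')\ge\mathbb EH((\sigma A)/W)\ge(1-\vartheta)N.$$
Therefore $F\le\vartheta N+2\partial+2\epsilon$. By (13)–(15),
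$$b_1+b_2+b_3\le\tfrac52b_3+O(i_0+i_1+i_2).$$
Equation (12) gives $b_3\le b_2+i_2/q\le b_1+(i_1+i_2)/q$. It follows that $b_1\le\frac12b_1+O(i_0+i_1+i_2)$. Finally, $b_0\le qb_1$. ∎

**Claim 3.** There is an $L_0=L_0(q)$ such that every $(k+L_0)$-flat source satisfies $r_A(q^k)\le C\,D(\phi\sigma^{k+L_0}A)$.

*Proof.* We first show that for every $\eta>0$ there is an $l$ such that all $l$-flat sources, on all spaces, satisfy
$$D(\phi A)\le\eta D(A).\tag{17}$$
This holds for $(\eta,l)=(q,0)$. Suppose it holds for $(\eta,l)$, and let $A$ be $(l+3)$-flat. For $t\le3$, we have $u_t:=\eta a_t-b_t\ge0$ and $c_t\le\eta b_t$. By (12),
$$q(u_t-u_{t+1})=\eta b_t+i_t-c_t\ge i_t.$$
So $i_0+i_1+i_2\le qu_0$, and Claim 2 gives $b_0\le qC_1(\eta a_0-b_0)$. Thus (17) holds for $(l+3)$-flat sources with $\eta$ multiplied by $qC_1/(1+qC_1)$. Iteration proves the assertion.

Take $\eta=1/(6C_1)$ and the corresponding $l$, and put $L_0=l+2$. Let $A$ be $(k+L_0)$-flat. Apply Claim 2 to $\sigma^tA$ for each $t<k$, and use (12) and (17):
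$$\sum_{t<k}b_t\le3C_1\sum_{t<k+2}i_t\le3C_1q\,b_{k+2}+\frac12\sum_{t<k+2}b_t.$$
Since $b_k$ and $b_{k+1}$ are $O(b_{k+2})$, the left side is $O(b_{k+2})$. The claim follows from $r_A(q^k)=q^{k-1}\sum_{t<k}b_t$. ∎

We can now prove Lemma 2. Split $B=\sigma^{k+L_0}A$ at level $\vartheta$, obtaining $W$, and put $N=\operatorname{codim}W$.

Fix $l\ge1$. The entropies of the sources $\sigma^t(B/W)$ are nonincreasing and lie in $[0,N]$. So for some $t<l$, the source $B'=\sigma^t(B/W)$ satisfies $H(B')-H(B'^{[2]})\le N/l$. Lemma 1(b) gives a subspace $W'$ with $\operatorname{dist}(B',W')\le CN/l$. By (F2) and refinement, this distance is at least $\vartheta\dim W'$. Hence $H(B')=O(N/l)$, and
$$H((\sigma^lB)/W)\le CN/l.\tag{18}$$

Choose $l_1=l_1(q)$ so that this bound is at most $N/4$, and set $L=L_0+l_1$. The difference of two looks of $\sigma^{l_1}B$ has entropy at most $N/2$ modulo $W$. Therefore
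$$E=D(\phi\sigma^{k+L}A)\ge N/2.$$
Together with (18), this proves the second inequality of the lemma. For $l\le2L_0$, the trivial bound $N$ on the entropy suffices.

By (F1), every source satisfies
$$r_A(m)=r_{A_W}(m)+mD(A/W)-D(A^{[m]}/W).$$
Since $A^{[m]}/W$ refines $(A/W)^{[m]}$, we get $r_A(m)\le r_{A_W}(m)+r_{A/W}(m)$. The same identity for $B$ gives $r_{B_W}(q)\le r_B(q)+N\le3E$. Finally, $A_W$ is $(k+L_0)$-flat, so Claim 3 gives $r_{A_W}(q^k)\le C\,r_{B_W}(q)$. This proves the first inequality. ∎

## Appendix B: Proof of Lemma 3

For part (b), we need a preliminary version whose error is proportional to the dimension. Throughout this appendix, looks $X_1,X_2,\dots$ are conditionally i.i.d. given the *same* value of $Z$. Put $Y_i=X_i+Z$. Let $X_z$ have the law of $X$ given $Z=z$.

**Claim 4.** For $\theta,\gamma>0$ there is an $M_1=M_1(q,\theta,\gamma)$ such that, if $\mu$ is $\theta$-spread,
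$$D(X|Z)\le\gamma n+M_1\xi,\qquad\text{where }\xi=I(X;Z)+I(Y;Z)+\kappa.$$

*Proof.* Fix a large integer $l$. Some $j\in\{1,2,4,\dots,2^{l-1}\}$ satisfies $\mathbb E[f_{X_Z}(2j)-f_{X_Z}(j)]\le n/l$. By Lemma 1(b), there are subspaces $W_z$ with
$$\mathbb E\operatorname{dist}(X_Z^{[j]},W_Z)\le\epsilon:=Cn/l.$$
Let $S$ denote the differences of $j$ looks. Resample $Z$ given these looks to obtain $Z'$. Then $I(X_1,S,Z;Z')\le j\xi$, and so
$$\mathbb E\dim W_Z-\epsilon-j\xi\le H(X_1|S,Z,Z')\le\mathbb E\dim(W_Z\cap W_{Z'})+2\epsilon.$$

Now draw the looks afresh given $Z$, independently of $Z'$, and let a bar denote reduction modulo $W_{Z'}$. The last display gives
$$H(\bar X_1|S,Z,Z')=H(\bar Y_1|S,Z,Z')\le4\epsilon+j\xi.$$
Removing $Z$ from the two conditionings costs at most $j\xi$ in total. Thus $H(\bar Z|S,Z')\le8\epsilon+3j\xi$. Also $\kappa+I(Z;S,Z')\le3j\xi$. By (2), applied conditionally on $(S,Z')$,
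$$\theta\,\mathbb E\operatorname{codim}W_{Z'}\le8\epsilon+6j\xi.$$
The variables $Z$ and $Z'$ have the same law, and $D(X|Z)\le\mathbb E\operatorname{codim}W_Z+\epsilon$. A sufficiently large $l$ proves the claim. ∎

We prove both parts of Lemma 3 by contradiction.

*Step 1: an extremal pair.* Suppose (3) fails for $\mu$. By compactness, choose $(X,Z)$, with $Z$ in the support of $\mu$, to maximize
$$\Psi=D(X|Z)-M\,I(Y;Z)-\beta[2I(X;Z)+\kappa].$$
Then $\Psi>0$. Let $S_j$ denote the differences of the first $j$ looks, and put
$$r(j)=\mathbb E\,r_{X_Z}(j),\qquad h_j=I(S_j;Z),$$
$$t_j=jH(X)-H(X_1,\dots,X_j),\qquad t_j'=jH(Y)-H(Y_1,\dots,Y_j).$$
The last two quantities are total correlations. The $X_i$ and the $Y_i$ have the same differences, so
$$I(X_1;Z|S_j)=jI(X;Z)-t_j-h_j,\qquad I(Y_1;Z|S_j)=jI(Y;Z)-t_j'-h_j.$$
Moreover, $D(X_1|Z,S_j)=jD(X|Z)-r(j)$. The mean divergence from $\mu$ of the law of $Z$ given $S_j$ is $\kappa+h_j$.

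Each conditional law of $(X_1,Z)$ given $S_j$ competes in the maximization. Averaging over $S_j$ and using $j\Psi\ge\Psi$, we obtain
$$Mt_j'+\beta\,[t_j+h_j+(j-1)\kappa]\le r(j).\tag{19}$$

*Step 2: a scale of nearly linear growth.* Fix a small $\eta\in(0,1)$. It will depend only on $q$ and $M$ in part (a), and only on $q$ in part (b). Call a number *bounded* if it is bounded in terms of $q$ and $\eta$.

The sequence $R(k)=q^{-k}r(q^k)$ is nondecreasing, starts at $R(0)=0$, and tends to $D(X|Z)>0$. Choose $k$ to maximize $R(k)(1+\eta)^{-k}$. Choose a bounded $l_0$ with $(1+\eta)^{-l_0}\le\eta$, and put
$$k_0=\max\{0,k-l_0\},\qquad K=q^{k-k_0},\qquad e=q^{k_0}R(k)>0.$$
Then $K$ is bounded, $r(q^k)=Ke$, and $R(k_0)\le\eta R(k)$.

A *block* is a group of $q^{k_0}$ looks. The associated sources $A_z=X_z^{[q^{k_0}]}$ satisfy
$$\mathbb E\,r_{A_Z}(K)=q^k(R(k)-R(k_0))\ge(1-\eta)Ke.\tag{20}$$
The choice of $k$ gives $r(q^{k_0+l})\le q^{2l}e$ for every $l\ge0$. By (19), for every integer $J\ge2$,
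$$t_j+h_j+\kappa\le(qJ)^2e/\beta\qquad(2\le j\le Jq^{k_0}).\tag{21}$$
In part (b), the same bound holds for $t_j'$.

Apply Lemma 2 to each $A_z$ at scale $k-k_0$, and call the resulting subspace $W_z$. The mean of the quantity $E$ in that lemma is
$$q^{k+L+1}\,(R(k+L+1)-R(k+L))=O(\eta Ke),$$
because $R(k)\le R(k+L)\le R(k+L+1)\le(1+\eta)^{L+1}R(k)$. Hence, for some bounded $l$,
$$\mathbb E\,r_{A_Z/W_Z}(K)\ge(1-O(\eta))Ke,\qquad\mathbb EH(X_Z^{[q^{k+l}]}/W_Z)\le\eta e.\tag{22}$$

*Step 3: a subspace that is almost independent of $Z$.* Take two groups of $q^{k+l}$ looks. Let $S$ consist of the differences within each group, and let $P$ be the difference of the two first looks. By (22),
$$H(P\bmod W_Z\mid S,Z)\le2\eta e.$$
Choose a bounded integer $m$ with $D(P|S,Z)\le r(2q^{k+l})\le m\eta e$. Put $h=I(P,S;Z)=h_{2q^{k+l}}$. By (21), we have $h\le\eta e$ when $\beta$ is large.

Draw $Z_1,\dots,Z_m$ independently from the law of $Z$ given $(P,S)$. Put $W^{(i)}=W_{Z_1}\cap\dots\cap W_{Z_i}$ and $W^{(0)}=G$. Since $I(P,S;Z_1,\dots,Z_m)\le mh$,
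$$\mathbb E\operatorname{codim}W^{(m)}-2m\eta e\le D(P\mid S,Z_1,\dots,Z_m)\le m\eta e+mh.$$
Thus $\mathbb E\operatorname{codim}W^{(m)}\le4m\eta e$. For some $i<m$, passing from $W^{(i)}$ to $W^{(i+1)}$ raises the mean codimension by at most $4\eta e$.

Rename $Z_{i+1}$ as $Z$. Put $T=(Z_1,\dots,Z_i)$ and $W^*=W^{(i)}$, so that $W^*$ is a function of $T$. Then
$$I(T;Z)\le h,\qquad N:=\mathbb E\operatorname{codim}W^*\le4m\eta e,\qquad\mathbb E\dim\frac{W^*+W_Z}{W_Z}\le4\eta e.$$
Taking a quotient by a subspace of dimension $u$ cannot increase the overlap of $K$ looks, and decreases it by at most $Ku$. Comparing both $W^*$ and $W_Z$ with $W^*+W_Z$, we deduce from (22) that
$$\mathbb E\,r_{A_Z/W^*}(K)\ge(1-O(\eta))Ke.\tag{23}$$

*Step 4: the looks in the quotient.* Draw new looks given $Z$, independently of $T$. For block $u$, let $X^u$ be its first look, put $Y^u=X^u+Z$, and let $S^u$ denote its internal differences. A bar denotes reduction modulo $W^*$.

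Total correlation does not increase when variables are grouped or processed separately. Conditioning on $T$ increases it by at most $I(T;Z)\le h$. Therefore, for $J$ blocks and $j=Jq^{k_0}$,
$$J\,I(\bar X^1,S^1;Z|T)\le t_j+h+I\big((\bar X^u,S^u)_{u\le J};Z\mid T\big)\le t_j+h+N+h_j.$$
The last step holds because $\bar X^1$ and the differences of all $j$ looks determine the displayed tuple.

Given $\gamma>0$, first choose $J$ large and then choose $\beta$ large. By (21), we can ensure that
$$\kappa+I(T;Z)+I(\bar X^1,S^1;Z|T)\le\gamma e.\tag{24}$$
In part (b), the same argument gives (24) with $\bar Y^1$ in place of $\bar X^1$.

*Step 5: proof of (a).* Take $\gamma=\eta$ and $\theta=1-1/(4m)$. By (2) and (24),
$$H(\bar Y^1|S^1,T)\ge H(\bar Z|\bar X^1,S^1,T)\ge\theta N-\eta e\ge N-2\eta e.$$
Now take $K$ blocks. Given $Z$, $T$ and all the $S^u$, the differences of the $\bar Y^u$ have entropy $(K-1)N-\mathbb E\,r_{A_Z/W^*}(K)$. Removing $Z$ from the conditioning costs at most $h_{q^k}\le h$. By (23),
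$$H(\bar Y^1,\dots,\bar Y^K\mid S^1,\dots,S^K,T)\le KN-(1-O(\eta))Ke.$$
The total correlation of the pairs $(\bar Y^u,S^u)$ given $T$ is at most $t'_{q^k}+h$. It is at least
$$K\,H(\bar Y^1|S^1,T)-H(\bar Y^1,\dots,\bar Y^K\mid S^1,\dots,S^K,T).$$
Hence $t'_{q^k}\ge(1-O(\eta))Ke$. But (19) gives $t'_{q^k}\le Ke/M$. Since $M>1$, this is a contradiction for small $\eta$.

*Step 6: proof of (b).* For small $\eta$, (23) gives $D(\bar X^1|Z,S^1,T)\ge e/2$, where redundancy is measured in $G/W^*$. By (24),
$$D(\bar X^1|\bar Z,S^1,T)\ge e/2-\gamma e.$$
Apply Claim 4 in $G/W^*$, conditionally on $(S^1,T)$, with error parameter $1/(32m\eta)$. By the two versions of (24), the mean of $\xi$ is at most $2\gamma e$. Thus
$$e/2-\gamma e\le e/8+2M_1\gamma e.$$
This is false for $\gamma=1/(8+16M_1)$.

The parameters were chosen in the order $\eta,l_0,l,m,\gamma,J,\beta$, with $\theta$ in part (a) and $M_1$ in part (b) fixed after $m$. None depends on $n$ or $\mu$. ∎
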